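# Minimax bounds in nonparametric estimation of expanding dynamical systems from time averages

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of an expanding map of the torus $\mathbb T^d$, $d\ge2$, of smoothness $s>1$, when all that is kept from an orbit of length $n$ is the time averages of the Fourier modes of frequency at most $N$. The limits of these averages do not identify the map, but their sampling errors can. For almost every orbit, the map is consistently estimable once $N$ exceeds $n^{1/(2s-2+d)}$, and the optimal worst-case error is then $\sqrt n\,\min(N,n^{1/d})^{-s-d/2}$. Below this frequency, every map of the class with the same invariant density has a small perturbation that reproduces the data exactly. If $s\ge1+d/2$ and the class contains a volume-preserving map, the same threshold governs consistency in expected risk under a stationary start. Thresholds and rates hold up to logarithmic factors.

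*Index Terms* — **Deterministic dynamical system, time averages, inverse Frobenius-Perron problem, minimax bound, conjugation.**

*AMS Classification*: **62G05, 62C20, 37D20.**

## 1 Introduction

A chaotic system can be described by its trajectories or by its statistics, and both descriptions are used for inference. For the first one, optimal rates for $C^1$ maps were obtained by Guerre and Maës [8] on the interval, and by Berlinet and Biau [2] in any dimension under geometric conditions on the orbit. Their nearest neighbor estimator needs to know which observation follows which. The second description, whose relevance for complicated dynamics is stressed in [2], keeps only time averages. We ask how much of the map it retains.

Let $\phi$ be an unknown expanding map of $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, $d\ge2$, of Hölder smoothness $s>1$, and let

$$X_{j+1}=\phi(X_j),\quad j\ge1,\qquad X_1=x_1. \tag{1.1}$$

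Neither $x_1$ nor the orbit is observed. The data are the numbers

$$c_k=\frac1n\sum_{j=1}^n e^{-2\pi i k\cdot X_j},\qquad k\in\mathbb Z^d,\ |k|_\infty\le N, \tag{1.2}$$

that is, the first Fourier coefficients of the empirical measure $\mu_n=n^{-1}\sum_{j\le n}\delta_{X_j}$.

For almost every $x_1$, $\mu_n$ converges to an invariant measure $\mu=\rho\,dx$, and very different maps may share the same $\rho$. Work on the inverse Frobenius-Perron problem therefore constructs *some* map with a given density (Góra and Boyarsky [7]). Methods that fit a model to an invariant measure (Yang *et al.* [14]) face the same ambiguity. Uniqueness has been restored by enriching the data, either with time-delay coordinates (Botvinick-Greenhouse, Martin and Yang [4]) or with the images of several densities (Botvinick-Greenhouse and Yang [5]). Algorithms for data without time labels are given by Huang and Schneider [9] and Zeng *et al.* [15]. We know of no nonparametric consistency result or minimax bound for the data (1.2).

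Put

$$N_-=n^{1/(2s-2+d)},\qquad N_+=n^{1/d}.$$

We show (Theorem 3.1) that, for almost every $x_1$ and up to logarithmic factors, there are three regimes.

| Frequency | Optimal worst-case error in uniform norm |
|---|---|
| $N\ll N_-$ | maps with the same $\rho$ cannot be separated |
| $N_-\ll N\le N_+$ | $\sqrt n\,N^{-s-d/2}$ |
| $N\ge N_+$ | $n^{-s/d}$, as for the complete ordered orbit |

Thus about $n^{d/(2s-2+d)}$ averages suffice to recover the dynamics, although they are far too few to locate individual points of the orbit.

The reason lies in the identity $\phi_*\mu_n-\mu_n=(\delta_{X_{n+1}}-\delta_{X_1})/n$. It says that the sampling error $\mu_n-\mu$ is itself almost invariant. This error is a random pattern, and an expanding map that preserves it must be close to $\phi$ unless its degree is larger. At scale $1/N$ the pattern has amplitude $\sqrt{N^d/n}$, whereas the details of an unknown density of smoothness $s-1$ have amplitude $N^{1-s}$. The two balance at $N_-$, which is also the classical cut-off in density estimation (Tsybakov [12]).

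Our lower bounds develop the conjugation technique of [8] and [2]. There, the conjugacy fixes each observation. Here it moves the observations and preserves only their averages.

Section 2 collects classical tools. The results are stated in Section 3 and illustrated in Section 4. Section 5 contains the proofs.

## 2 Trigonometric approximation and expanding maps

### 2.1 Notations

We write $|x-y|$ for the distance on $\mathbb T^d$, $B(x,r)$ for balls, $I$ for the identity, $\nu(g)=\int g\,d\nu$, and $\ell=\log n$. Norms $\|\cdot\|_p$ refer to Lebesgue measure. Let $s=q+\alpha$, with $q\ge1$ an integer and $0<\alpha\le1$. We set $\|g\|_{C^s}=\max_{j\le q}\|\mathrm d^jg\|_\infty+[\mathrm d^qg]_\alpha$, where $[\cdot]_\alpha$ is the Hölder seminorm. The norm of $C^{s-1}$ is defined with $q-1$ in place of $q$.

Let $\mathcal T_N$ be the space of real trigonometric polynomials with frequencies $|k|_\infty\le N$. Fix an even $C^\infty$ function $\chi$, equal to $1$ on $[-1,1]^d$ and to $0$ outside $[-2,2]^d$, and put

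$$K_N(x)=\sum_k\chi(k/N)e^{2\pi ik\cdot x},\qquad V_Ng=K_N*g.$$

The operator $V_N$ takes its values in $\mathcal T_{2N}$ and is the identity on $\mathcal T_N$. We use the standard bounds

$$|K_N(x)|+N^{-1}|\nabla K_N(x)|\le CN^d(1+N|x|)^{-d-1}, \tag{2.1}$$

$$\|g-V_Ng\|_\infty\le CN^{1-s}\|g\|_{C^{s-1}},\qquad \|V_Ng\|_{C^s}\le CN\|g\|_{C^{s-1}}, \tag{2.2}$$

$$\|g\|_{C^s}\le CN^s\|g\|_\infty\quad\text{for } g\in\mathcal T_N. \tag{2.3}$$

### 2.2 Expanding maps and invariant densities

Fix $L>\lambda>1$. Our parameter space, assumed non-empty, is

$$\mathcal E=\Big\{\phi:\mathbb T^d\to\mathbb T^d\ :\ \|\mathrm d\phi\|_{C^{s-1}}<L,\ \min_{x,\,|e|=1}|\mathrm d\phi(x)e|>\lambda\Big\}.$$

Each $\phi\in\mathcal E$ is a covering map, and $\deg\phi\in[2,L^d]$ denotes its number of sheets. Positive constants $c,C$ may change from line to line and depend only on $(d,s,L,\lambda)$. In the lower bounds they may also depend on the fixed maps involved.

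The following facts are classical, see Baladi [1] and Viana [13]. Their proofs, by distortion estimates and invariant cones, give constants that are uniform on $\mathcal E$.

**Theorem 2.1** *There exist $\vartheta\in(0,1)$ and $r_0>0$ such that the following hold for every $\phi\in\mathcal E$.*

(a) *There is a unique absolutely continuous invariant probability $\mu=\rho\,dx$. It satisfies $\rho\ge c$ and $\|\rho\|_{C^{s-1}}\le C$.*

(b) *If $X_1\sim\mu$, then $\mathbf E[g(X_i)\mid X_{i+m}]=P^mg(X_{i+m})$ for a Markov operator $P$ such that*

$$\|P^mg-\mu(g)\|_\infty\le C\vartheta^m\,\mathrm{Lip}(g).$$

(c) *On any ball of radius $r_0$, the inverse branches $\omega$ of $\phi^m$ are well defined and $\lambda^{-m}$-Lipschitz, and $\sum_\omega\sup|\det\mathrm d\omega|\le C$.*

Probabilities always refer to $X_1\sim\mu$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-A})$ for every $A$, uniformly in $\phi$ and in the other parameters involved. An intersection of $n^C$ such events holds w.o.p. By the Borel-Cantelli lemma, such an event holds for Lebesgue-almost every $x_1$ and all large $n$.

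## 3 Nonparametric estimation from time averages

### 3.1 Compatible systems and rate function

As in [8] and [2], the data are exact and we first consider worst-case risk.

**Definition 3.1** *A map $\psi\in\mathcal E$ is* compatible *with the data if one of its orbits of length $n$ has the averages (1.2). Let $\mathcal C$ be the set of compatible maps with $\deg\psi\le\deg\phi$. The* ambiguity *of the data and the* rate function *are*

$$\mathcal A_{n,N}(\phi,x_1)=\sup_{\psi\in\mathcal C}\|\psi-\phi\|_\infty,\qquad r_{n,N}=\frac{\min(N,N_+)^{s+d/2}}{\sqrt n}.$$

The condition on the degree discards the iterates $\phi^2,\phi^3,\dots$, which also leave $\mu_n$ almost invariant. It is automatic near $\phi$, and our estimator will not need to know $\deg\phi$.

All members of $\mathcal C$ produce the same data, and $\phi$ is one of them. Hence

$$\tfrac12\,\mathcal A_{n,N}\le\inf_{\hat\psi}\sup_{\psi\in\mathcal C}\|\hat\psi-\psi\|_\infty\le\mathcal A_{n,N},$$

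so that $\mathcal A_{n,N}$ is, within a factor 2, the minimax risk given the data.

### 3.2 Optimal rate function and critical frequency

Below, $\kappa$ is a sufficiently large constant depending only on $d$ and $s$.

**Theorem 3.1** *Let $d\ge2$, $s>1$ and $\phi\in\mathcal E$.*

(a) *For almost every $x_1$, all large $n$ and all $N\ge\ell^\kappa N_-$,*

$$\ell^{-\kappa}\le r_{n,N}\,\mathcal A_{n,N}(\phi,x_1)\le\ell^\kappa. \tag{3.1}$$

(b) *Let $\psi\in\mathcal E$ have the same invariant density as $\phi$. For almost every $x_1$, there are conjugates $\psi_n\in\mathcal E$ of $\psi$, converging uniformly to $\psi$, which are compatible with the data for all large $n$ and all $N\le\ell^{-\kappa}N_-$.*

In (b), if $\deg\psi\le\deg\phi$, then $\liminf\mathcal A_{n,N}\ge\|\psi-\phi\|_\infty$. Such a map $\psi\ne\phi$ exists if $\phi$ preserves Lebesgue measure: take $\psi=\phi+t$. It also exists if $\phi$ is $C^\infty$: conjugate $\phi$ by the flow of $e/\rho$ for a short time, where $e$ is a unit vector (see Lemma 5.5). In these cases the ambiguity falls from order 1 to about $1/N_-$ across a logarithmic window of frequencies.

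At $N=N_+$ we have $1/r_{n,N}=n^{-s/d}$. The proof shows that the complete ordered orbit does not allow a smaller order of error. Note also that $r_{n,N}$ *decreases* with $n$ when $n\ge N^d$. For a given list of averages, a longer run eventually erases the information about the map.

The critical frequency has the same meaning for the expected risk

$$\mathcal R_{n,N}=\inf_{\hat\phi}\sup_{\phi\in\mathcal E}\mathbf E\|\hat\phi-\phi\|_\infty,$$

where $X_1$ follows the invariant law of $\phi$ and $\hat\phi$ is a function of (1.2).

**Theorem 3.2** *Let $d\ge2$ and $s>1$.*

(a) *If $N\ge\ell^\kappa N_-$, then $\mathcal R_{n,N}\le\ell^\kappa/r_{n,N}$ for large $n$, and this bound tends to 0.*

(b) *Assume that $s\ge1+d/2$ and that $\mathcal E$ contains a map preserving Lebesgue measure. If $N\le\ell^{-\kappa}N_-$, then $\liminf_n\mathcal R_{n,N}>0$.*

Above the threshold, optimality of $r_{n,N}$ is asserted only for the worst-case risk. We do not determine the exact order of $\mathcal R_{n,N}$ there.

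### 3.3 A rate-efficient estimator

Let $\tilde\phi_n$ be **any compatible map of minimal degree**. The choice can be made measurably, since $\mathcal E$ is $\sigma$-compact in the $C^1$ topology and the data depend continuously on the map and the initial condition. We make no claim about its computational cost. Since $\tilde\phi_n\in\mathcal C$, its error is at most $\mathcal A_{n,N}$.

The upper bounds follow from a stability result that also allows inexact averages. For a signed measure $\nu$, put

$$\|\nu\|_{(N)}=\sup\{|\nu(g)|:\ g\in\mathcal T_N,\ \|g\|_1\le1\}.$$

**Proposition 3.1** *There is $\kappa_1=\kappa_1(d,s)$ such that the following holds w.o.p. Let the integer $N\le N_+$ and the number $\eta\ge0$ satisfy*

$$\tau:=\sqrt{n/N^d}\,\big(N^{1-s}+\eta\big)\le\ell^{-\kappa_1}.$$

*Let $\psi\in\mathcal E$, with $\deg\psi\le\deg\phi$, have an orbit whose empirical measure $\nu_n$ satisfies $\|\nu_n-\mu_n\|_{(N)}\le\eta$. Then*

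$$\|\psi-\phi\|_\infty\le\ell^{\kappa_1}\tau/N.$$

Thus errors in the data need only be smaller than the sampling error $\sqrt{N^d/n}$ by a logarithmic factor. In particular, one histogram of the orbit gives the map almost to the width of a bin.

**Corollary 3.1** *Divide $\mathbb T^d$ into $m^d$ equal cubes, where $\ell^\kappa N_-\le m\le N_+$. There is an estimator $\hat\phi$, depending only on the number of points $X_1,\dots,X_n$ in each cube, such that $\|\hat\phi-\phi\|_\infty\le\ell^\kappa/m$ w.o.p.*

## 4 An example

Take $d=s=2$, $\lambda<2$, $L>4$, and consider the translates of the map studied in [2]:

$$\phi_t(x)=Ax+t \pmod 1,\qquad A=\begin{pmatrix}3&1\\1&3\end{pmatrix}.$$

All of them preserve Lebesgue measure, so $c_k\to0$ almost surely for $k\ne0$, whatever $t$ is. However,

$$\mathbf E|c_k|^2=\frac1n,\qquad \big|c_k-e^{-2\pi ik\cdot t}c_{Ak}\big|\le\frac2n.$$

Within this parametric family, the phases of the sampling errors therefore reveal $t$.

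In $\mathcal E$, a small smooth change of coordinates can imitate these phases, as long as the frequencies involved are not too high. Here $N_-=n^{1/4}$ and $N_+=n^{1/2}$. By Theorem 3.2, up to logarithms, the first $\sqrt n$ Fourier averages are necessary and sufficient for uniformly consistent estimation. With $N=n^\gamma$ and $1/4<\gamma\le1/2$, the ambiguity is $n^{1/2-3\gamma}$ up to logarithms.

## 5 Proofs of the results

Throughout, $n$ is large.

### 5.1 A deviation inequality

**Lemma 5.1** *Fix $B>0$ and let $T=\lceil(B+1)\ell/|\log\vartheta|\rceil$. For $i\le n$, let $g_i$ be a real function on $\mathbb T^d$, either non-random or determined by $X_{i+T}$. Assume that $\|g_i\|_\infty\le b$, $\mu(g_i^2)\le u^2$ and $\mathrm{Lip}(g_i)\le bn^B$, with $b,u$ non-random. Then, w.o.p.,*

$$\Big|\sum_{i\le n}\big(g_i(X_i)-\mu(g_i)\big)\Big|\le\ell^2u\sqrt n+\ell^4b.$$

**Proof of Lemma 5.1**

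By Theorem 2.1 (b), $|P^Tg_i-\mu(g_i)|\le Cb/n$ and $P^T(g_i^2)\le u^2+Cb^2/n$. Along a residue class modulo $T$, the variables $g_i(X_i)-P^Tg_i(X_{i+T})$ are reverse martingale differences. They are bounded by $2b$, and their conditional variances add up to at most $V=C(nu^2/T+b^2)$.

By Freedman's inequality [6], their sum exceeds $y$ in absolute value with probability at most $2\exp\{-y^2/(2V+4by)\}$. Take $y=C(\ell\sqrt V+\ell^2b)$ and add the $T$ classes. ■

We record two consequences. Applying the lemma to Lipschitz majorants of small balls centered on a grid gives, w.o.p.,

$$\mu_n(B(x,r))\le Cr^d\quad\text{for all $x$ and all $r$ with } nr^d\ge\ell^4. \tag{5.1}$$

Next, let $N\le N_+/\ell^3$ and put $\epsilon_N=\ell^2\sqrt{N^d/n}\le1/\ell$. If $\|g\|_\infty\le CN^d$, $\|g\|_1\le C$ and $\mathrm{Lip}(g)\le n^C$, then, w.o.p.,

$$|\mu_n(g)-\mu(g)|\le C\epsilon_N. \tag{5.2}$$

The supremum of a trigonometric polynomial of degree at most $Cn$ is at most twice its maximum on a fixed grid of $n^C$ points. So our bounds are uniform in any parameter on which $g$ depends as such a polynomial. In particular, w.o.p.,

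$$\|V_{5N}(\mu_n-\mu)\|_\infty\le C\epsilon_N. \tag{5.3}$$

### 5.2 Proof of Proposition 3.1

The assumptions imply $N_-\le N\le N_+$ and $\eta\le1$. By a union bound we may fix $N$. The events constructed below do not depend on $\eta$. Put

$$\sigma=\ell^3/N,\qquad R=\lceil\ell^5\rceil,\qquad M=R^d,\qquad\bar\sigma=2\sqrt d\,R\sigma.$$

Then $n\sigma^d\ge\ell^6$, $M\ge\ell^{10}$ and $\bar\sigma\le n^{-c}$.

Fix $\Theta:\mathbb R^d\to[0,1]$, supported in $B(0,1/4)$, with $\Theta(0)>0$ and with derivatives of order $j$ bounded by $C^{j+1}(j!)^2$. Such Gevrey functions exist. On bounded sets, these bounds are preserved, with a larger $C$, under composition with polynomial maps of bounded degree and coefficients (Rodino [11], Section 1.4). Set

$$f_z(y)=\Theta\Big(\frac{y-z}\sigma\Big),\qquad S_z(\psi)=\sum_{j\le n}\big(f_z(\psi X_j)-f_z(\phi X_j)\big).$$

We show that $S_z(\psi)$ is small when $\psi$ fits the data, and that it is large for some $z$ when $\psi$ differs from $\phi$.

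**Lemma 5.2** *Assume (5.1). Let $(Y_j)$ be an orbit of $\psi\in\mathcal E$ with $\|\nu_n-\mu_n\|_{(N)}\le\eta$. If $f_z$ vanishes at $X_1,X_{n+1},Y_1,Y_{n+1}$, then*

$$|S_z(\psi)|\le Cn\sigma^d(\sigma^{s-1}+\eta).$$

**Proof of Lemma 5.2**

Call $g$ a *bump* if it is supported in a ball of radius $C\sigma$ and its derivatives of order $j$ are bounded by $C^{j+1}(j!)^2\sigma^{-j}$. Integration by parts gives $|\hat g(k)|\le C\sigma^de^{-c\sqrt{\sigma|k|}}$. Hence $\|g-V_{N/2}g\|_\infty\le Ce^{-c\ell^{3/2}}$. Since $V_{N/2}g\in\mathcal T_N$ has $L^1$ norm at most $C\sigma^d$, we get

$$|\mu_n(g)-\nu_n(g)|\le C\sigma^d(\sigma^{s-1}+\eta). \tag{5.4}$$

Applied to non-negative bumps, (5.4) and (5.1) show that $\nu_n(B(x,\sigma))\le C\sigma^d$ for all $x$.

The function $f_z\circ\psi$ is supported in the balls $B(x,\sigma/4)$, $x\in\psi^{-1}(z)$. On each $B(x,\sigma)$, replace $\psi$ by its Taylor polynomial $p_x$ of degree $q$. There $|p_x(y)-z|\ge|y-x|$, so $f_z\circ p_x$, extended by 0, is a bump. It differs from $f_z\circ\psi$ by at most $C\sigma^{s-1}$ on that ball. Both $\mu_n$ and $\nu_n$ give the ball mass at most $C\sigma^d$. Thus (5.4) holds for $f_z\circ\psi$ as well as for $f_z$.

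Finally, $\mu_n(f_z\circ\phi)=\mu_n(f_z)$ and $\nu_n(f_z\circ\psi)=\nu_n(f_z)$, so that

$$S_z(\psi)/n=(\mu_n-\nu_n)(f_z\circ\psi)-(\mu_n-\nu_n)(f_z).$$

■

For $\psi\in\mathcal E$ write $\delta=\|\psi-\phi\|_\infty$. If $\delta<1/2$, then $\psi-\phi$ is a periodic $\mathbb R^d$-valued function, and interpolation gives

$$\|\mathrm d\psi-\mathrm d\phi\|_\infty\le C\delta^{1-1/s}. \tag{5.5}$$

Choose $\delta_0<1/2$ so that this bound is at most $(\lambda-1)/2$ for $\delta\le\delta_0$. Choose an integer $m_0$ with $L\lambda^{-m_0}\le1$. A constant $\delta_1>0$ will be fixed in Lemma 5.3.

Let $z_0$ range over a fixed grid of mesh $1/\lceil1/\sigma\rceil$, and put

$$Z=z_0+\sigma\{1,\dots,R\}^d,\qquad Q=B(z_0,\bar\sigma).$$

The $M$ functions $f_z$, $z\in Z$, have disjoint supports inside $Q$. A triple $(\psi,z_0,a)$ is *admissible* in either of the following cases.

- **Near case.** We have $(R\sigma)^s\le\delta\le\delta_0$, and $a$ is the power of 2 with $a\le\min(1,\delta/\sigma)<2a$. Moreover, $|\psi-\phi|\ge\delta/2$ on $B(x_0,\bar\sigma)$ for some $x_0\in\phi^{-1}(z_0)$.
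- **Far case.** We have $a=1$, and some $x_0\in\psi^{-1}(z_0)$ satisfies $|\phi^mx_0-z_0|\ge\delta_1$ for $1\le m\le m_0+1$.

In both cases $a\ge\sigma^{s-1}$.

**Lemma 5.3** *The constant $\delta_1$ can be chosen so that the following holds. If $\deg\psi\le\deg\phi$ and $\delta\ge(\ell R\sigma)^s$, there is an admissible triple $(\psi,z_0,a)$ for which $Q$ avoids any four given points.*

**Proof of Lemma 5.3**

It suffices to find a ball of radius much larger than $\bar\sigma$ in which every grid point $z_0$ is admissible. Such a ball contains five disjoint balls $Q$.

If $\delta\le\delta_0$, then (5.5) gives $|\psi-\phi|\ge\delta/2$ on a ball $B(x^*,c\delta^{1/s})$. The ball $B(\phi x^*,c\ell R\sigma/2)$ is then suitable.

If $\delta>\delta_0$, we claim that some $x^*$ satisfies $|\psi x^*-\phi^mx^*|\ge2\delta_1$ for $1\le m\le m_0+1$, with $\delta_1$ independent of the two maps. A ball of fixed radius around $\psi x^*$ is then suitable.

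Suppose the claim fails. By compactness in $C^1$, there are expanding $C^1$ maps $\psi\ne\phi$, with $\deg\psi\le\deg\phi$, such that the closed sets $\{\psi=\phi^m\}$, $1\le m\le m_0+1$, cover $\mathbb T^d$. Their interiors have a dense union, so the closed sets $\{\det\mathrm d\psi=\det\mathrm d\phi^m\}$ also cover $\mathbb T^d$. The latter are disjoint, because $|\det\mathrm d\phi^m|$ increases strictly with $m$. By connectedness only one value of $m$ occurs, and $\psi=\phi^m$. The degrees force $m=1$, a contradiction. ■

Fix an admissible triple. Let $f=(f_z)_{z\in Z}$ and $F=f\circ\psi-f\circ\phi$, with values in $\mathbb R^M$. Then $F$ has the following property:

**(P)** Its norm is at most $Ca$, and at most two coordinates are non-zero at any point. Each coordinate is $C/\sigma$-Lipschitz and vanishes outside a set of measure $C\sigma^d$.

Write $\bar G=G-\mu(G)$, and define

$$\Gamma(G,H)=\mu\langle\bar G,\bar H\rangle+\sum_{m\ge1}\mu\big(\langle\bar G,\bar H\circ\phi^m\rangle+\langle\bar H,\bar G\circ\phi^m\rangle\big).$$

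This form is positive semidefinite, being a limit of normalized covariances of ergodic sums. Take $T$ as in Lemma 5.1 with $B=s$, so that $\vartheta^T/\sigma\le a/n$. Let $G$ and $H$ satisfy (P). The terms with $m\ge T$ contribute $O(Ma^2\sigma^d/n)$. Dropping the centering in the other terms costs $O(TMa^2\sigma^{2d})$. Both errors are $o(a^2\sigma^d)$.

**Lemma 5.4** *For every admissible triple, $\Gamma(F,F)\ge ca^2M\sigma^d$.*

**Proof of Lemma 5.4**

For $\gamma_1,\gamma_2\in\{\phi,\psi\}$ and $m\ge1$, let

$$E_m(\gamma_1,\gamma_2)=\{x:\langle f(\gamma_1x),f(\gamma_2\phi^mx)\rangle\ne0\}.$$

We first show that

$$\mu\big(E_m(\gamma_1,\gamma_2)\big)\le C\sigma^d\quad\text{if $\gamma_1=\phi$, or if $m>m_0$, or in the near case.} \tag{5.6}$$

A point of this set has the form $x=\omega\omega'y$ with $y\in Q$, where $\omega'$ and $\omega$ are inverse branches of $\gamma_2$ and $\phi^m$. Moreover $|\gamma_1\omega\omega'y-y|\le\sigma$. Under any of the three conditions, $\gamma_1\omega$ is $(\lambda+1)/2$-Lipschitz. So $\gamma_1\omega\omega'$ is a contraction of ratio at most $(\lambda+1)/(2\lambda)$. For given branches, $y$ is therefore confined to a set of diameter $C\sigma$. Summing over branches with Theorem 2.1 (c) proves (5.6).

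*Near case.* We check that $\mu(F_z^2)\ge ca^2\sigma^d$ for every $z\in Z$. On the inverse branch of $\phi$ through $x_0$, use the variable $u=(\phi x-z)/\sigma$, with $|u|\le2$. If $\delta\ge\sigma$, then $f_z\circ\psi$ vanishes where $\Theta(u)\ne0$, and the bound follows. If $\delta<\sigma$, then

$$F_z=\Theta(u+w(u))-\Theta(u),\qquad w=(\psi-\phi)/\sigma.$$

Here $a/2\le|w(0)|\le1$, and (5.5) gives $|w(u)-w(0)|\le C\delta^{1-1/s}\le Ca/R$. By Plancherel's formula, $\|\Theta(\cdot+w(0))-\Theta\|_2\ge c|w(0)|$, and the bound follows again. Together with (5.6), it yields

$$\Gamma(F,F)\ge ca^2M\sigma^d-CTa^2\sigma^d,$$

which suffices since $T=o(M)$.

*Far case.* Let $U$ be the component of $\psi^{-1}(Q)$ containing $x_0$, and let $G=\mathbf 1_U\,f\circ\psi$. The functions $G$, $f\circ\psi$ and $f\circ\phi$ satisfy (P) with $a=1$, and $cM\sigma^d\le\mu|G|^2\le CM\sigma^d$.

The uncentered terms of $\Gamma(f\circ\psi,G)$ are non-negative. Hence $\Gamma(f\circ\psi,G)\ge\mu|G|^2-o(\sigma^d)$.

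In $\Gamma(f\circ\phi,G)$, the products $\langle G,f\circ\phi^{m+1}\rangle$ vanish for $0\le m\le m_0$, because $\phi^{m+1}(U)$ misses $Q$. All other terms are covered by (5.6). Hence $|\Gamma(f\circ\phi,G)|\le CT\sigma^d$, and $\Gamma(F,G)\ge cM\sigma^d$.

By (5.6) again, $\Gamma(G,G)\le(2m_0+1)\mu|G|^2+CT\sigma^d\le CM\sigma^d$. The Cauchy-Schwarz inequality for $\Gamma$ concludes the proof. ■

**Proposition 5.1** *W.o.p., all admissible triples satisfy*

$$\max_{z\in Z}|S_z(\psi)|\ge ca\sqrt{n\sigma^d}-CR^sn\sigma^{d+s-1}. \tag{5.7}$$

**Proof of Proposition 5.1**

Consider first a single triple. Put $\Sigma=a\sqrt{n\sigma^d}$ and $\bar S_i=\sum_{j=i}^n\bar F(X_j)$, with $\bar S_i=0$ for $i>n$. Lemma 5.1, applied to each coordinate, gives w.o.p.

$$|\bar S_i|_\infty\le C\ell^2\Sigma\quad\text{for all } i. \tag{5.8}$$

With $D=|\bar F|^2+2\sum_{1\le m<T}\langle\bar F,\bar F\circ\phi^m\rangle$, we have

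$$|\bar S_1|^2=\sum_{i\le n}D(X_i)+2\sum_{i\le n}\langle\bar F(X_i),\bar S_{i+T}\rangle+O(T^2a^2). \tag{5.9}$$

By Lemma 5.4, $n\mu(D)\ge cM\Sigma^2$. Since $|D|\le CTa|\bar F|$ and $L^T\le n^C$, Lemma 5.1 applies to $D$ with a larger $B$, with $b=CTa^2$ and with $u^2=CT^2a^4M\sigma^d$. The first sum in (5.9) is therefore $n\mu(D)+o(M\Sigma^2)$ w.o.p.

For the second sum, let $w_i=\bar S_{i+T}$ if this vector satisfies the bound in (5.8), and $w_i=0$ otherwise. The function $g_i=\langle F,w_i\rangle$ is determined by $X_{i+T}$. By (P), Lemma 5.1 applies with

$$B=s,\qquad b=Ca\ell^2\Sigma,\qquad u^2=Ca^2\sigma^dM\ell^4\Sigma^2.$$

The second sum is thus $O(\ell^4\sqrt M\,\Sigma^2)=o(M\Sigma^2)$ w.o.p. Consequently $|\bar S_1|^2\ge cM\Sigma^2$.

Now $S=(S_z(\psi))_{z\in Z}$ equals $\bar S_1+n\mu(F)$. Let $e$ be a unit vector such that $\mu(F)\in\mathbb Re$. Then $|S|^2\ge|\bar S_1|^2-\langle e,\bar S_1\rangle^2$. Since $\mu(\langle e,F\rangle^2)\le Ca^2\sigma^d$, Lemma 5.1 gives $|\langle e,\bar S_1\rangle|\le C\ell^2\Sigma$. Therefore, w.o.p.,

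$$\max_{z\in Z}|S_z(\psi)|\ge c\Sigma. \tag{5.10}$$

To make this uniform, group the admissible triples according to $z_0$, to $a$, and to the following quantities rounded to precision $\sigma^s$: the points of $\psi^{-1}(z_0)$, and the derivatives of $\psi$ of orders $1,\dots,q$ at these points. There are at most $n^C$ groups. Choose one non-random representative in each. W.o.p., (5.10) holds for all representatives.

If $\psi$ and $\psi'$ belong to the same group, Taylor's formula gives $|\psi-\psi'|\le C(R\sigma)^s$ on $\psi^{-1}(Q)\cup\psi'^{-1}(Q)$. So $f_z\circ\psi-f_z\circ\psi'$ is bounded by $CR^s\sigma^{s-1}$, and it is supported in boundedly many balls of radius $\sigma$. By (5.1),

$$|S_z(\psi)-S_z(\psi')|\le CR^sn\sigma^{d+s-1}.$$

This proves (5.7). ■

We can now prove Proposition 3.1. Assume (5.1) and (5.7), and let $\psi$ and its orbit $(Y_j)$ be as in the statement. If $\delta\ge(\ell R\sigma)^s$, Lemma 5.3 provides an admissible triple for which $Q$ avoids $X_1,X_{n+1},Y_1,Y_{n+1}$. Comparing Lemma 5.2 with (5.7) gives

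$$\min(1,\delta/\sigma)\le2a\le C\sqrt{n\sigma^d}\,(R^s\sigma^{s-1}+\eta)\le\ell^{\kappa_0}\tau$$

for some $\kappa_0=\kappa_0(d,s)$. If $\delta<(\ell R\sigma)^s$, the bound $\delta/\sigma\le\ell^{\kappa_0}\tau$ holds directly for $\kappa_0$ large enough, because $\tau\ge N^{1-s}$.

Take $\kappa_1=\kappa_0+3$. Then $\ell^{\kappa_0}\tau<1$, and hence $\delta\le\sigma\ell^{\kappa_0}\tau=\ell^{\kappa_1}\tau/N$. ■

### 5.3 Proof of Theorem 3.1

The ambiguity is non-increasing in $N$. For $\eta=0$ and $N\le N_+$, we have $\tau=(N_-/N)^{s-1+d/2}$ and $\tau/N=1/r_{n,N}$. The upper bound in (3.1) thus follows from Proposition 3.1.

The lower bounds need two lemmas. The first is the conjugation argument of [8] and [2].

**Lemma 5.5** *Let $\phi\in\mathcal E$ and $h=I+v$, with $\|v\|_{C^s}$ small enough depending on $\phi$. Then $\phi_h=h\circ\phi\circ h^{-1}$ belongs to $\mathcal E$, has the same degree as $\phi$, and*

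$$(\lambda-1)\|v\|_\infty\le\|\phi_h-\phi\|_\infty\le(L+1)\|v\|_\infty.$$

*The orbit of $\phi_h$ starting at $h(x_1)$ has empirical measure $h_*\mu_n$.*

**Proof of Lemma 5.5**

By the chain rule, $\mathrm d^j\phi_h-(\mathrm d^j\phi)\circ h^{-1}$ has $\alpha$-Hölder norm $O(\|v\|_{C^s})$ for $1\le j\le q$. Also $\mathrm{Lip}(h^{-1})\le1+O(\|v\|_{C^s})$. The strict inequalities defining $\mathcal E$ are therefore preserved.

Next, $\|\phi_h-\phi\|_\infty=\|h\circ\phi-\phi\circ h\|_\infty$. The two bounds follow from $\lambda|v|\le|\phi\circ h-\phi|\le L|v|$ and $\|h\circ\phi-\phi\|_\infty=\|v\|_\infty$. The other assertions are immediate. ■

The second lemma adjusts all the averages exactly by a small displacement. Matching moments with a polynomial vector field and a topological argument recalls the construction of spherical designs by Bondarenko, Radchenko and Viazovska [3].

**Lemma 5.6** *Let $\rho$ be the invariant density of a map in $\mathcal E$, and let $N\to\infty$. Let $\nu$ be probability measures and $w\in\mathcal T_{2N}^d$ vector fields such that*

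$$\sup_x\nu(B(x,1/N))\le CN^{-d},\qquad\|V_{5N}\nu-\rho\|_\infty\to0,\qquad N\|w\|_\infty\to0.$$

*Then, for large $N$, there is $v\in\mathcal T_{3N}^d$ with $\|v\|_\infty\le C\|w\|_\infty$ and*

$$\nu\big(g\circ(I+v)\big)=\nu(g)+\int\nabla g\cdot w\,dx\quad\text{for all } g\in\mathcal T_N.$$

**Proof of Lemma 5.6**

By (2.1) and the first assumption, any field $v$ with $N\|v\|_\infty\le1$ satisfies

$$\sup_y\int|K_N(y-x-v(x))-K_N(y-x)|\,d\nu(x)\le CN\|v\|_\infty. \tag{5.11}$$

Define $J(v)\in\mathcal T_{2N}^d$ by

$$J(v)(y)=\int_0^1\!\!\int K_N\big(y-x-tv(x)\big)\,v(x)\,d\nu(x)\,dt.$$

For $g\in\mathcal T_N$ we have $V_N\nabla g=\nabla g$, and so

$$\nu\big(g\circ(I+v)\big)-\nu(g)=\int\nabla g\cdot J(v)\,dy.$$

Let $p=V_{N/2}(1/\rho)\in\mathcal T_N$, so that $\|p\,V_{5N}\nu-1\|_\infty\to0$. For $\xi\in\mathcal T_{2N}^d$, counting frequencies gives $V_N(p\xi\,\nu)=V_N(p\xi\,V_{5N}\nu)$. With (5.11), it follows that

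$$\|J(p\xi)-V_N\xi\|_\infty\le\tfrac12\|\xi\|_\infty\quad\text{whenever }\|\xi\|_\infty\le2\|w\|_\infty.$$

The continuous map $\xi\mapsto w+V_N\xi-J(p\xi)$ thus sends this ball of $\mathcal T_{2N}^d$ into itself. By Brouwer's theorem it has a fixed point $\xi$. Then $J(p\xi)-w=V_N\xi-\xi$ is orthogonal to $\mathcal T_N^d$, and $v=p\xi$ is the required field. ■

**Lower bound in (a) for $N>N_+/\ell^3$.** Some ball $B(x,r)$ with $r=cn^{-1/d}$ contains none of $X_1,\dots,X_n$. Let $v=\varepsilon r^s\Theta((\cdot-x)/r)\,e$, with $e$ a unit vector and $\varepsilon$ a small constant. Then $h=I+v$ fixes these points. Lemma 5.5 gives a map with the same orbit at distance at least $cn^{-s/d}$ from $\phi$. This exceeds $\ell^{-\kappa}/r_{n,N}$.

**Lower bound in (a) for $N_-\le N\le N_+/\ell^3$.** In this range $N^{1-s}\le\epsilon_N$. We move the orbit along a flow that almost preserves $\mu$, and then correct the averages.

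Let $p=V_{N/2}(1/\rho)$, and let $h_t$ be the flow of the vector field $pe$. It preserves the measure $dx/p$. By (2.2), we have $c\le p\le C$, $\|p\|_{C^s}\le CN$ and $\|\rho-1/p\|_\infty\le CN^{1-s}$. Put

$$t_1=\frac{N^{-s}}{\ell\,\epsilon_N}=\frac{\ell^{-3}}{r_{n,N}}.$$

Since $Nt_1\le1/\ell$, Gronwall's lemma gives $\|h_t-I\|_{C^s}\le C/\ell$ for $0\le t\le t_1$. Moreover $ct_1\le|h_{t_1}(x)-x|\le Ct_1$ for all $x$.

Let $\nu=(h_{t_1})_*\mu_n$. For $g\in\mathcal T_N$,

$$\nu(g)-\mu_n(g)=\int\partial_eg(y)\,\mu_n(G_y)\,dy,\qquad G_y(x)=\int_0^{t_1}K_N(y-h_tx)\,p(h_tx)\,dt.$$

Invariance of $dx/p$ gives $\int G_y\,dx/p=t_1$. Also $\|G_y\|_1\le Ct_1$, $\|G_y\|_\infty\le Ct_1N^d$ and $\mathrm{Lip}(G_y)\le Ct_1N^{d+1}$. By (5.2), w.o.p. and uniformly in $y$,

$$|\mu_n(G_y)-t_1|\le Ct_1(N^{1-s}+\epsilon_N)\le Ct_1\epsilon_N.$$

Set $w(y)=(t_1-\mu_n(G_y))\,e$. Then $w\in\mathcal T_{2N}^d$ and $\|w\|_\infty\le CN^{-s}/\ell$. As $\int\partial_eg=0$, we have $\mu_n(g)=\nu(g)+\int\nabla g\cdot w$.

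The points have moved by $o(1/N)$. So $\nu$ satisfies the assumptions of Lemma 5.6, by (5.1), (5.3) and (5.11) applied to $K_{5N}$. We obtain $v$ such that $h=(I+v)\circ h_{t_1}$ satisfies $h_*\mu_n=\mu_n$ on $\mathcal T_N$. By (2.3), $\|v\|_{C^s}\le C/\ell$, while $\|v\|_\infty\le Ct_1\epsilon_N=o(t_1)$. Lemma 5.5 shows that $\phi_h\in\mathcal C$ and $\|\phi_h-\phi\|_\infty\ge ct_1$. This completes the proof of (a).

**Proof of (b).** It suffices to take $N=\lfloor\ell^{-\kappa}N_-\rfloor$, with $\kappa\ge4$. Let $H$ be the space of mean-zero elements of $\mathcal T_N$, and let $\Pi$ be the Fourier projection onto $H$. As in Moser's method [10], associate with $\theta\in H$ the field $v_\theta=-\nabla\Delta^{-1}\theta$. It satisfies $\int\nabla g\cdot v_\theta=\int g\theta$.

For any measure $\nu$ we have $v_{\Pi\nu}=\Lambda*\nu$, where the kernel $\Lambda=v_{\Pi\delta_0}$ satisfies

$$\|\Lambda\|_\infty\le CN^{d-1},\qquad\|\Lambda\|_2^2\le C\sum_{0<|k|_\infty\le N}|k|^{-2}\le C\ell N^{d-2}. \tag{5.12}$$

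Here $\delta_0$ is the Dirac mass at the origin. Put $\beta=\ell\epsilon_N$. Lemma 5.1 gives, w.o.p.,

$$\|v_{\Pi(\mu_n-\mu)}\|_\infty=o(\beta/N). \tag{5.13}$$

By the choice of $N$,

$$N^{s-1}\beta=\ell^3(N/N_-)^{s-1+d/2}\to0. \tag{5.14}$$

Choose an orbit of $\psi$ whose empirical measures $\nu_n$ satisfy (5.1), (5.3) and (5.13) for large $n$. Since the two maps have the same $\mu$, the field $w=v_{\Pi(\mu_n-\nu_n)}$ has norm $o(\beta/N)$. Lemma 5.6 gives $h=I+v$ with $h_*\nu_n=\mu_n$ on $\mathcal T_N$. By (2.3) and (5.14), $\|v\|_{C^s}\to0$. The maps $\psi_n=\psi_h$ have the required properties, by Lemma 5.5. ■

### 5.4 Proof of Theorem 3.2

Part (a) follows from Proposition 3.1, since that result is uniform on $\mathcal E$, the loss is bounded, and $1/r_{n,N}\ge n^{-s/d}$.

For (b), keep $N$, $H$, $\Pi$ and $\beta$ from the preceding proof. The assumption $s\ge1+d/2$ gives

$$N^d\le\ell^{-8}\sqrt n. \tag{5.15}$$

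Let $\phi\in\mathcal E$ preserve Lebesgue measure, and let $\psi=\phi+t\ne\phi$. We hide the sampling error of each map in the invariant density of the other.

Equip $H$ with the norm $|\theta|_H=\sqrt n\,\|\theta\|_2$, and let $W$ be a standard Gaussian vector in $H$. Let $\mu_n$ and $\nu_n$ come from stationary orbits of $\phi$ and $\psi$, with the two orbits and $W$ independent. With $h_\theta=I+v_\theta$, define

$$\theta_0=\Pi\nu_n+W,\qquad\theta_1=\Pi\mu_n+W,\qquad D_0=\Pi(h_{\theta_0})_*\mu_n,\qquad D_1=\Pi(h_{\theta_1})_*\nu_n.$$

Let $\Omega=\{\theta\in H:\|v_\theta\|_\infty\le2\beta/N\}$. By (5.12), (5.13) and Gaussian tail bounds, $\theta_0$ and $\theta_1$ lie in $\Omega/2$ w.o.p. For $\theta\in\Omega$, (5.14) and Lemma 5.5 show that $\phi_{h_\theta}$ and $\psi_{h_\theta}$ belong to $\mathcal E$ and are within $o(1)$ of $\phi$ and $\psi$.

Since $\theta_0$ is independent of the orbit of $\phi$, the variable $D_0$ is, given $\theta_0\in\Omega$, the data of a stationary orbit of $\phi_{h_{\theta_0}}$. The same holds for $D_1$ and $\psi_{h_{\theta_1}}$. We claim that the laws of $D_0$ and $D_1$ are both within $o(1)$, in total variation, of the law of $\Pi\mu_n+\Pi\nu_n+W$.

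By symmetry it suffices to treat $D_0$. Condition on the two orbits, and assume (5.1) and (5.3). Define

$$u(\theta)=\Pi(h_\theta)_*\mu_n-\Pi\mu_n-\theta,$$

so that $D_0=\Pi\mu_n+\Pi\nu_n+W+u(\theta_0)$. For $g,\zeta\in H$,

$$\int g\;\mathrm du(\theta)\zeta=\int\nabla g(y)\cdot\Big[\int K_N(y-x-v_\theta(x))\,v_\zeta(x)\,d\mu_n(x)-v_\zeta(y)\Big]dy.$$

For $\theta\in\Omega$, the bracket is bounded by $C\beta\|v_\zeta\|_\infty$, by (5.11) and (5.3) with $\rho=1$. Hence

$$\|\mathrm du(\theta)\zeta\|_2\le CN\beta\|v_\zeta\|_\infty.$$

We integrate this bound along the segment $[0,\theta]$, and we also sum its square over the real Fourier basis of $H$. With (5.12) and (5.15), this gives on $\Omega$

$$|u|_H\le C\sqrt n\,\beta^2=C\ell^6N^d/\sqrt n\to0,\qquad\|\mathrm du\|_{HS}^2\le C\ell\beta^2N^d=C\ell^7N^{2d}/n\to0,$$

where $\|\cdot\|_{HS}$ is the Hilbert-Schmidt norm.

Since $\|v_\zeta\|_\infty\le\|\Lambda\|_2|\zeta|_H/\sqrt n$, the distance in $H$ from $\Omega/2$ to the complement of $\Omega$ tends to infinity. Multiplying $u$ by a smooth cut-off thus gives a map $\tilde u$, equal to $u$ on $\Omega/2$, for which both norms above tend to 0 uniformly on $H$.

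Put $U(w)=\tilde u(\Pi\nu_n+w)$. Then $I+U$ is a diffeomorphism of $H$. By a change of variables and Gaussian integration by parts, the Kullback-Leibler divergence of the law of $W+U(W)$ from that of $W$ is

$$\mathbf E\Big[\tfrac12|U|_H^2+\operatorname{tr}\mathrm dU-\log\det(I+\mathrm dU)\Big]\le\sup_H\big(|U|_H^2+\|\mathrm dU\|_{HS}^2\big)\to0.$$

Pinsker's inequality proves the claim.

For any estimator $\hat\phi$, twice its maximal risk is therefore at least

$$\mathbf E\|\hat\phi(D_0)-\phi\|_\infty+\mathbf E\|\hat\phi(D_1)-\psi\|_\infty-o(1)\ge\|\phi-\psi\|_\infty-o(1).$$

■

### 5.5 Proof of Corollary 3.1

Let $N=\lfloor m\ell^{-\kappa_1-4}\rfloor$, and let $\bar x$ be the center of the cube containing $x$. Let $K^\sharp$ be the kernel with Fourier coefficients $\chi(k/N)/\prod_i\operatorname{sinc}(\pi k_i/m)$. The function

$$\hat\rho(y)=\frac1n\sum_{j\le n}K^\sharp(y-\bar X_j)$$

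depends only on the counts. Moreover $\hat\rho(y)-V_N\mu_n(y)=\mu_n(G_y)$, where now $G_y(x)=K^\sharp(y-\bar x)-K_N(y-x)$.

As a function of $k/N$, the multiplier of $K^\sharp-K_N$ is $O(N^2/m^2)$, as is each of its derivatives. Together with (2.1), this gives

$$|G_y(x)|\le C(N/m)\,N^d(1+N|x-y|)^{-d-1}.$$

Since $4N<m$, the choice of $K^\sharp$ makes $G_y$ orthogonal to $\mathcal T_{2N}$. Hence $|\mu(G_y)|=|\int G_y(\rho-V_N\rho)|\le C(N/m)N^{1-s}$.

Let $\zeta$ be a $Cn^2$-Lipschitz cut-off that vanishes on the faces of the cubes and equals 1 outside their $n^{-2}$-neighborhood. Then $\mu(1-\zeta)\le C/n$, and Lemma 5.1 gives $\mu_n(1-\zeta)\le C\ell^4/n$ w.o.p. Apply (5.2) to $(m/N)\zeta G_y$, and use $N^{1-s}\le\epsilon_N$. We obtain, w.o.p.,

$$\|\hat\rho\,dx-\mu_n\|_{(N)}\le\|\hat\rho-V_N\mu_n\|_\infty\le\eta_0:=\ell\,\epsilon_NN/m.$$

Let $\hat\phi$ have minimal degree among the maps of $\mathcal E$ that have an orbit with $\|\hat\rho\,dx-\nu_n\|_{(N)}\le\eta_0$, and let it be arbitrary if there is none. W.o.p. $\phi$ is such a map, so $\deg\hat\phi\le\deg\phi$. With $\eta=2\eta_0$ and $\kappa$ large enough,

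$$\tau=(N_-/N)^{s-1+d/2}+2\ell^3N/m\le\ell^{-\kappa_1}.$$

Proposition 3.1 gives $\|\hat\phi-\phi\|_\infty\le1/N\le\ell^\kappa/m$. ■
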